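\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{Censored Quantile Regression Forests Can Be Efficient Without Honesty:\\ A Sharp Leaf-Size Threshold for Sparse High-Dimensional Binary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy tree keeps splitting after it has used the relevant covariates, and the later splits fit noise. We determine how much of this overfitting survives in a censored quantile regression forest. The design is binary with $n\le p\le \exp(n^{o(1)})$. A fixed number of covariates are relevant and can be found from marginal means, and the others are independent fair signs. Follow-up is bounded and the event time has a density. The forest has at least $n$ trees, grown by the empirical CART rule on a fixed fraction of the data, with polynomially large leaf size $m$ and enough candidate variables at each node. Without honesty, its estimate equals the Kaplan--Meier quantile of an oracle who knows the relevant covariates, plus an explicit bias of order $(\log p/m)^2$, plus smaller terms. The forest is therefore root-$n$ consistent, asymptotically normal and efficient when $m\gg n^{1/4}\log p$. If the observed time has nonzero skewness, this leaf size is also necessary. With honest weights the bias is absent.
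\end{abstract}

\section{Introduction}

Follow-up studies that record binary markers often have more covariates than patients, and many patients leave the study before the event is seen. Forests are attractive for such data because they select covariates and model their interactions without a parametric form.

Li and Bradic (2020) estimate conditional quantiles in this setting by inserting the weights of an ordinary forest into an estimating equation that corrects for censoring. They study consistency in fixed dimension. They also observe in experiments that the forest of Meinshausen (2006), which uses the same responses for splitting and for estimation, needs larger leaves than an honest forest, which does not. Three questions remain. How accurate is the estimator? Does it support confidence intervals? How large must the leaves be?

The obstacle is the greedy search. Once the relevant covariates are exhausted, each node selects the best of order $p$ noise variables, and the average in a leaf of size $m$ is displaced by about $\sqrt{\log p/m}$. A bound that passes from one tree to the forest by convexity inherits this error. To do better, one must understand the dependence between trees that search the same data.

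In this paper we do so for sparse binary designs with $p\ge n$ and independent uniform noise covariates. Under Conditions \ref{c:design}--\ref{c:tuning}, the forest without honesty satisfies
\[
\hat q_\tau=\hat q_\tau^{\,\mathrm{or}}+\beta(\tau)\,\frac{(\log p)^2}{B}\sum_{b=1}^B\frac1{N_b(x)^2}+o_p\Big(\frac1{\sqrt n}+\frac{(\log p)^2}{m^2}\Big).
\]
Here $N_b(x)$ is the size of the leaf of tree $b$ containing the test point $x$, and $\hat q_\tau^{\,\mathrm{or}}$ is the Kaplan--Meier quantile of all observations that agree with $x$ on the relevant covariates. The constant $\beta(\tau)$ is explicit and has the sign of the skewness of the observed time.

Averaging thus reduces the overfitting error of a tree to its \emph{fourth power}. With leaves slightly larger than $n^{1/4}\log p$, a tree has error at least about $n^{-1/8}$, while the forest attains the efficiency bound of the oracle. The trees need no honesty, pruning or forced random splits.

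\subsection{Related Work}

Wager and Athey (2018) and Athey et al.\ (2019) prove asymptotic normality around the true value for honest forests in fixed dimension. Mentch and Hooker (2016) allow other trees but center the limit at the expectation of the forest. Without honesty, Wager and Walther (2015) bound the error of all leaves simultaneously, and deep forests with fixed node size can be inconsistent (arXiv:2612.06569). For censored data, Cui et al.\ (2022) study the consistency of survival forests.

In high dimension, Chi et al.\ (2022) and Klusowski and Tian (2024) give rates for greedy forests by controlling the individual trees. Two papers on sparse binary designs are closest to ours. Syrgkanis and Zampetakis (2020) obtain risk bounds for shallow trees and asymptotic normality for deep honest forests. Tan et al.\ (2024) obtain a parametric rate for CART with an impurity threshold, placed between the noise and signal levels, that prevents noise splits. In our setting almost all splits are noise splits.

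The benefit of averaging has been analyzed for nonadaptive forests (Lin and Jeon, 2006), for stumps (B\"uhlmann and Yu, 2002), and for trees that use the population CART criterion (Mei et al., 2026). Mentch and Zhou (2022) show that added noise features can improve bagging. To our knowledge, efficiency and the exact overfitting bias have not been established for forests that split on noise by the empirical criterion, even without censoring.

Our proofs use leave-one-out conditioning, saddlepoint inversion (Daniels, 1954) and the smoothness of $\ell_d$ norms (D\"umbgen et al., 2010). They also use the instability of the location of a maximum under perturbation (Chatterjee, 2014). The exponent $(1-f)/(1+f)$ that measures this instability below is familiar from locality-sensitive hashing (Andoni et al., 2015).

\section{Forest Weights}

We observe $n$ independent copies $\cD=\{(X_i,Y_i,\delta_i)\}$ of $X\in\{-1,1\}^p$, $Y=\min(T,C)$ and $\delta=\ind(T\le C)$. Write $O_i=(Y_i,\delta_i)$.

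\paragraph{Greedy trees}
Fix $f\in(0,1)$ and $\alpha\in(0,1]$. Each of $B$ trees independently draws a set $\Theta$ of $\lfloor fn\rfloor$ rows without replacement. A node with fewer than $2m$ rows of $\Theta$ is a leaf. Any other node is \emph{offered} a fresh uniformly random set of $\lceil\alpha p\rceil$ variables. Among those that separate its rows, it splits on the one that most reduces the sum of squares of $Y$. Ties go to the smallest index, and the node is a leaf if no offered variable separates it.

For a node with $N$ rows, let $v$ be the unit vector proportional to $Y_i-\bar Y$ on those rows and zero elsewhere. The CART rule maximizes, over columns $\xi$, the \emph{score}
\begin{equation}\label{eq:score}
Z=\frac{|V|}{\sqrt{1-A^2/N}},\qquad V=\langle \xi,v\rangle,\qquad A=\frac1{\sqrt N}\sum_{i\in\text{node}}\xi_i .
\end{equation}

\paragraph{Two kinds of weights}
A \emph{non-honest} tree puts equal weights on the $N_b(x)$ rows of $\Theta$ in the leaf containing $x$. An \emph{honest} tree puts equal weights on the rows of $\Theta^c$ in that leaf, or on all rows if there are none. The forest weight $w(X_i,x)$ is the average over trees. We write $\hat P$ for the distribution with mass $w(X_i,x)$ at $O_i$.

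\section{Censored Quantile Regression Forest with Noise Splits}

\subsection{The Estimator}

Let $\hat G(\cdot|x)$ be the product-limit estimator of the censoring survival function with weights $w(X_i,x)$. We use the first crossing of the estimating function of Li and Bradic (2020):
\[
S_n(q;x)=(1-\tau)\hat G(q|x)-\sum_{i=1}^n w(X_i,x)\ind(Y_i>q),\qquad
\hat q_\tau=\inf\{q:S_n(q;x)\ge0\}.
\]
The next two subsections explain its behavior informally. Throughout, $\ell=\sqrt{2\log p}$.

\subsection{One Noise Split}

Suppose a node is split on a noise variable $J$, and put $\xi_i=x_JX_{iJ}$. For a function $g$, let $g_i$ be $g(O_i)$ minus its node average, and let $H=N^{-1/2}\sum\xi_ig_i$. Moving to the child containing $x$ changes the average of $g$ by
\begin{equation}\label{eq:increment}
\frac{H}{\sqrt N+A}=\frac{\sqrt N\,H}{N-A^2}-\frac{AH}{N-A^2}.
\end{equation}
The winning column has $|V|\approx\ell$, so the first term has size $\ell/\sqrt N$. It is odd in $\xi$ and the score is even, so its mean is zero. The second term carries the bias. If $Y$ has skewness $\gamma$, then $\E[A|V]\approx-\gamma V^3/(3N)$. For $\gamma>0$ the child with the higher mean tends to be the smaller one, although $x$ enters either child with probability one half. The resulting bias has order $\ell^4/N^2$.

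\subsection{Full Model}

A zero mean is not enough, because all trees use the same data and their errors might agree. However, the statistics of one column in two trees have correlation at most about $f$. The trees then select the same noise variable with probability at most about $p^{-(1-f)/(1+f)}$. At deep nodes this probability is about $1/p$. For $p\ge n$ such agreements are too rare to matter at scale $n^{-1/2}$, and only the bias remains.

\section{Theoretical Developments}

Let $\cS=\{1,\dots,s\}$ index the relevant covariates. The algorithm does not know $\cS$. All limits are as $n\to\infty$, with $x_\cS$ fixed and the other coordinates of $x$ arbitrary.

\begin{condition}[Sparse design]\label{c:design}
The number $s$ and the law of $(X_\cS,T,C)$ are fixed, and $X_\cS$ has full support. The other covariates are independent uniform signs, independent of $(X_\cS,T,C)$.
\end{condition}

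The relevant covariates may be dependent, and may affect both times.

\begin{condition}[Identification]\label{c:ident}
We have $0\le Y\le1$. Given $X_\cS=x_\cS$, the variables $T$ and $C$ are independent, and there is $t_0>0$ such that $Y>t_0$ with positive probability, $C$ has no atom in $[0,t_0]$, and $T$ has a continuous density on $[0,t_0]$ that is positive on $(0,t_0]$.
\end{condition}

\begin{condition}[Marginal signal]\label{c:signal}
For each proper subset $\Gamma$ of $\cS$ there is $j\in\cS\setminus\Gamma$ such that $\E[Y|X_\Gamma=x_\Gamma,X_j=1]\ne\E[Y|X_\Gamma=x_\Gamma,X_j=-1]$.
\end{condition}

This is a form of the sufficient impurity decrease condition of Chi et al.\ (2022). For a given law of $X_\cS$, it excludes only finitely many proper linear subspaces of the possible tables $\E[Y|X_\cS]$.

Define $\lambda_n=(\log p/m)^2$ and $r_n=n^{-1/2}+\lambda_n$. For $\alpha<1$ let $\kappa=-\log_2(1-\alpha)$ and $\omega_n=(\log n)^s(m/n)^\kappa$. For $\alpha=1$ let $\omega_n=0$.

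\begin{condition}[Dimension and tuning]\label{c:tuning}
We have $p\ge n$, $\log p\le n^{o(1)}$, $B\ge n$, and $n^\eta\le m=o(n)$ for some fixed $\eta>0$. Moreover, $\omega_n=o(r_n)$.
\end{condition}

Up to a constant, $\omega_n$ bounds the chance that a path misses a relevant variable because of the random offers. The last requirement is void when all variables are offered.

Let $P$ be the law of $O$ given $X_\cS=x_\cS$, and let $\pi=\PP(X_\cS=x_\cS)$. Let $\mu$, $\sigma^2$ and $\gamma=P(Y-\mu)^3/\sigma^3$ be the mean, variance and skewness of $Y$ under $P$. The oracle uses the empirical law $P^{\mathrm{or}}$ of $\{O_i:X_{i\cS}=x_\cS\}$. For a signed measure $Q$, put $\|Q\|=\sup_{g\in\cG}|Qg|$, where
\[
\cG=\{Y\}\cup\{\ind(Y\le t,\delta=j):0\le t\le t_0,\ j=0,1\}.
\]
Finally, define
\[
\hat\lambda=\frac{(\log p)^2}{B}\sum_{b=1}^B\frac1{N_b(x)^2},\qquad
\nu g=\frac{4\gamma}{9\sigma}\operatorname{Cov}_P(Y,g).
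\]
We first describe the weighted distribution.

\begin{theorem}\label{t:weights}
Under Conditions \ref{c:design}--\ref{c:tuning}, the non-honest forest satisfies
\[
\|\hat P-P^{\mathrm{or}}-\hat\lambda\nu\|=o_p(r_n),\qquad \tfrac14-o_p(1)\le\hat\lambda/\lambda_n\le1+o_p(1).
\]
If also $\omega_n=o(n^{-1/2})$, the honest forest satisfies $\|\hat P-P^{\mathrm{or}}\|=o_p(n^{-1/2})$.
\end{theorem}

Taking $g=Y$ covers the subsampled version of the regression forest of Breiman (2001), whose bias is $4\gamma\sigma\hat\lambda/9$. The accuracy comes from averaging, as the following lower bound shows.

\begin{proposition}\label{p:tree}
Under Conditions \ref{c:design}--\ref{c:tuning} there is $c>0$ such that, for one non-honest tree, the leaf average of $Y$ at $x$ differs from $\mu$ by at least $c\sqrt{\log p/m}$ with probability at least $1/8-o(1)$.
\end{proposition}

We now state the main result. Let $F$, $h$ and $q_\tau$ be the distribution function, hazard and $\tau$-quantile of $T$ given $X_\cS=x_\cS$. Let $\hat q^{\,\mathrm{or}}_\tau$ be the Kaplan--Meier quantile computed from $P^{\mathrm{or}}$, and put
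\[
\beta(\tau)=\frac{4\gamma}{9\sigma h(q_\tau)}\int_0^{q_\tau}\E_P[Y-t\,|\,Y\ge t]\,h(t)\,dt .
\]

\begin{theorem}\label{t:main}
Assume Conditions \ref{c:design}--\ref{c:tuning}. For the non-honest forest, uniformly for $\tau$ in compact subsets of $(0,F(t_0))$,
\begin{equation}\label{eq:main}
\hat q_\tau=\hat q^{\,\mathrm{or}}_\tau+\hat\lambda\beta(\tau)+o_p(r_n).
\end{equation}
For each fixed $\tau\in(0,F(t_0))$ the following hold.
\begin{enumerate}
\item[(a)] If $m/(n^{1/4}\log p)\to\infty$, then $\hat q_\tau-\hat q_\tau^{\,\mathrm{or}}=o_p(n^{-1/2})$ and
\begin{equation}\label{eq:clt}
\sqrt n(\hat q_\tau-q_\tau)\ \Rightarrow\ \mathcal N\Big(0,\ \frac1{\pi h(q_\tau)^2}\int_0^{q_\tau}\frac{h(t)\,dt}{P(Y\ge t)}\Big).
\end{equation}
\item[(b)] If $\gamma\ne0$, then \eqref{eq:clt} holds only if $m/(n^{1/4}\log p)\to\infty$. If $\gamma\neq0$ and this ratio tends to zero, then $|\hat q_\tau-q_\tau|$ has exact order $(\log p/m)^2$ in probability.
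\item[(c)] For the honest forest, the conclusions of (a) hold whenever $\omega_n=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The variance in \eqref{eq:clt} is the efficiency bound when $\cS$ is known and the conditional laws are unrestricted (Wellner, 1982). This is the sense in which we call the forest efficient.

The forest also supplies a standard error. Let $\hat\cS$ be the set of variables that occur on the path of $x$ in more than half of the trees. Let $\hat n$ count the rows that agree with $x$ on $\hat\cS$, and put
\[
\hat e^2=\frac{(1-\tau)^2}{\hat n}\sum_{i:Y_i\le\hat q_\tau}\frac{\delta_i\,w(X_i,x)}{\hat P(Y\ge Y_i)^2}.
\]

\begin{corollary}\label{c:ci}
Assume Conditions \ref{c:design}--\ref{c:tuning} and fix $z>0$. In cases (a) and (c) of Theorem \ref{t:main}, the coverage of $q_\tau$ by $[\hat q_{\tau-z\hat e},\hat q_{\tau+z\hat e}]$ tends to $\PP(|\mathcal N(0,1)|\le z)$. For the non-honest forest with $\gamma\ne0$ and $m=o(n^{1/4}\log p)$, it tends to zero.
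\end{corollary}

All proofs are in the Appendix.

\section{Examples}

\subsection{Accelerated Failure Time Data}

Let $X$ be uniform, and let $\log T=\sum_{j\le s}\theta_jX_j+\epsilon$ with nonzero coefficients and independent Gaussian noise. Let $C$ be the minimum of $1$ and an independent exponential variable. The mean of $Y$ is strictly monotone in each relevant covariate, so Conditions \ref{c:design}--\ref{c:signal} hold. Take $\alpha=1$, $p=B=n$ and $m=n^a$ with $0<a<1$. Ignoring logarithms, the errors of the weighted distributions in the norm $\|\cdot\|$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& one non-honest tree & non-honest forest, $\gamma\ne0$ & honest forest\\
\midrule
$a<1/4$ & at least $n^{-a/2}$ & $n^{-2a}$ & $n^{-1/2}$\\
$a>1/4$ & at least $n^{-a/2}$ & $n^{-1/2}$ & $n^{-1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Random Candidate Sets}

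In the same example with $\alpha<1$, Theorem \ref{t:main} gives efficiency without honesty for $1/4<a<1-1/(2\kappa)$. This range is nonempty when $\alpha>1-2^{-2/3}\approx0.37$. For $\alpha=1/2$ it is $1/4<a<1/2$.

\section{Discussion}

In the designs studied here, subsampling makes greedy trees choose different noise variables, and their overfitting cancels up to an explicit skewness term. This accounts for the efficiency of the forest and for the larger leaves needed without honesty.

The results concern a fixed law and are not uniform over vanishing signals. They do not cover continuous or correlated noise covariates, the bootstrap, $p<n$, or gradient and log-rank splitting. The proofs use the sign symmetry of the noise columns, and the threshold may change when that symmetry fails.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1em\itemindent=-1em\itemsep=0pt}
\item Andoni, A., Indyk, P., Laarhoven, T., Razenshteyn, I. and Schmidt, L. (2015). Practical and optimal LSH for angular distance. \emph{NeurIPS}.
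\item Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. \emph{Ann. Statist.} 47.
\item Breiman, L. (2001). Random forests. \emph{Machine Learning} 45.
\item B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\item Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. \emph{Ann. Statist.} 50.
\item Cui, Y., Zhu, R., Zhou, M. and Kosorok, M. (2022). Consistency of survival tree and forest models: splitting bias and correction. \emph{Statist. Sinica} 32.
\item Daniels, H. E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25.
\item D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117.
\item \emph{Inconsistency of deep random forests} (2026). arXiv:2612.06569.
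\item Klusowski, J. and Tian, P. (2024). Large scale prediction with decision trees. \emph{JASA} 119.
\item Li, A. H. and Bradic, J. (2020). Censored quantile regression forest. \emph{AISTATS}.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. \emph{JASA} 101.
\item Mei, T., Fan, Y., Leng, M. and Lv, J. (2026). CART random forests as sequential allocation over random opportunity sets. arXiv:2605.26675.
\item Meinshausen, N. (2006). Quantile regression forests. \emph{JMLR} 7.
\item Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. \emph{JMLR} 17.
\item Mentch, L. and Zhou, S. (2022). Getting better from worse: augmented bagging and a cautionary tale of variable importance. \emph{JMLR} 23.
\item Syrgkanis, V. and Zampetakis, M. (2020). Estimation and inference with trees and forests in high dimensions. \emph{COLT}.
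\item Tan, Y. S., Klusowski, J. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
\item van der Vaart, A. and Wellner, J. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{JASA} 113.
\item Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\item Wellner, J. (1982). Asymptotic optimality of the product limit estimator. \emph{Ann. Statist.} 10.
\end{list}}

\appendix
\section{Theorems and Proofs}

Fix a small $\varepsilon>0$, and then a large integer $R$ depending on $\varepsilon$. Positive constants $c,K$ may change from line to line and may depend on these choices. Constants in $O(\varepsilon)$ do not. We write $a\prec b$ if $a\le(\log p)^Kb$ for large $n$; this implies $a\le n^{o(1)}b$. A quantity is \emph{negligible} if it is $O(p^{-K})$ for every $K$.

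Let $\xi$ be a vector of independent uniform signs, and let $v,v'$ be unit vectors with $|\langle v,v'\rangle|\le\rho$. Hoeffding's inequality, applied to $v$ and to $v\pm v'$, gives
\begin{align}
\PP(|\langle\xi,v\rangle|\ge a\ell)&\le2p^{-a^2},\label{eq:one}\\
\PP\big(|\langle\xi,v\rangle|\wedge|\langle\xi,v'\rangle|\ge(1-2\varepsilon)\ell\big)&\le4p^{-2(1-2\varepsilon)^2/(1+\rho)}.\label{eq:two}
\end{align}

\subsection{A local expansion}

\begin{lemma}\label{l:local}
Let $N\to\infty$ with $\ell\le N^{o(1)}$. Let $\sum y_i=\sum g_i=0$, $\sum y_i^2=N$, $|y_i|\le K$ and $|g_i|\le1$, for $1\le i\le N$. Suppose that for each $c>0$ there is $c'>0$ such that, for large $N$,
\begin{equation}\label{eq:cramer}
\sum_i\sin^2(ty_i)\ge c'N\qquad(c\le|t|\le N^{5/2}).
\end{equation}
Put $(A,V,H)=N^{-1/2}\sum_i\xi_i(1,y_i,g_i)$ and $\tilde V=V+\zeta/N^2$, where $\zeta$ is an independent standard normal variable with density $\phi$. Uniformly for $|b|\le4\ell$, the density of $\tilde V$ at $b$ is $(1+o(1))\phi(b)$, and
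\[
\E[A^8|\tilde V=b]=O(1),\qquad
\E[AH|\tilde V=b]=-\frac{b^4}{3N}\,\overline{y^3}\;\overline{yg}+O\Big(\frac{\ell^3}N\Big).
\]
Here bars denote averages over $i$.
\end{lemma}

\begin{proof}
Write $w=b+\mathrm iu$ and $z_i=wy_i/\sqrt N$. For $\Phi\in\{1,A^8,AH\}$, the density of $\tilde V$ at $b$ times $\E[\Phi|\tilde V=b]$ equals
\begin{equation}\label{eq:inv}
\frac1{2\pi}\int_{\mathbb R}\E[\Phi e^{wV}]\,e^{w^2/(2N^4)-wb}\,du .
\end{equation}
Let $\psi(u)=e^{b^2/2+w^2/(2N^4)-wb}\prod_i\cosh z_i$. Since $|\cosh(a+\mathrm it)|^2=\cosh^2a-\sin^2t$ and $\prod_i\cosh(by_i/\sqrt N)\le e^{b^2/2}$,
\[
|\psi(u)|\le2\exp\Big(-\frac14\sum_i\sin^2\frac{uy_i}{\sqrt N}-\frac{u^2}{2N^4}\Big).
\]
Choose $c$ so that all $|z_i|\le1$ when $|u|\le c\sqrt N$. Expanding $\Phi$ into monomials gives polynomially many terms, each of which replaces at most eight factors $\cosh z_i$ by $\sinh z_i$. Use \eqref{eq:cramer} for $c\sqrt N<|u|\le N^3$ and the Gaussian factor for $|u|>N^3$. These ranges contribute $e^{-b^2/2}$ times an exponentially small quantity in $N$ to \eqref{eq:inv}.

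For $|u|\le c\sqrt N$ we have $|\psi(u)|\le2e^{-u^2/8}$. Also $\psi(u)\to e^{-u^2/2}$ for fixed $u$, uniformly in $b$, because $\sum\log\cosh z_i=w^2/2+O(|w|^4/N)$. Dominated convergence gives the density.

On the same range, Taylor expansion gives
\[
\frac{\sum_i\tanh z_i}{\sqrt N}=-\frac{w^3\overline{y^3}}{3N}+O\Big(\frac{|w|^5}{N^2}\Big),\qquad
\frac{\sum_ig_i\tanh z_i}{\sqrt N}=w\,\overline{yg}+O\Big(\frac{|w|^3}N\Big).
\]
The ratio $\E[A^8e^{wV}]/\E e^{wV}$ is a fixed polynomial in $N^{-j/2}\sum_i(\log\cosh)^{(j)}(z_i)$, $1\le j\le8$. The first of these is $O(1+|u|^3)$ and the others are $O(1)$. Integration against $\psi$ gives the moment bound.

The ratio $\E[AHe^{wV}]/\E e^{wV}$ is the product of the two displayed sums, plus $N^{-1}\sum_ig_i(1-\tanh^2z_i)$. Since $\sum g_i=0$, it equals
\[
-\frac{w^4}{3N}\overline{y^3}\;\overline{yg}+O\Big(\frac{|w|^2}N+\frac{|w|^6}{N^2}\Big)
=-\frac{b^4}{3N}\overline{y^3}\;\overline{yg}+O\Big(\frac{\ell^3(1+u^6)}N\Big).
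\]
Integration against $\psi$ completes the proof.
\end{proof}

\subsection{The path of the test point}

Since we follow only the path of $x$, we index a tree's offers by level, with the root at level $0$. Put
\[
n_k=n2^{-k},\qquad \cK=\{k\ge0:n_k\ge2^{-s}m\},\qquad L=s+\lceil\log_2n\rceil+1 .
\]
A \emph{box} fixes at most $2L$ coordinates, with any relevant ones fixed at their values in $x$. It is \emph{pure} if it fixes all of $\cS$. A box that fixes $k$ coordinates has probability of order $2^{-k}$. The law of $Y$ in a box is one of finitely many laws, each with an absolutely continuous component. Hence its variance is bounded below, and the modulus of its characteristic function is bounded away from one outside any neighborhood of zero.

Let $\cG_n\subset\cG$ contain $Y$ and the indicators at $O(n)$ grid points, including $0$ and $t_0$, whose gaps have $P$-mass at most $1/n$. Consider two independent trees with subsamples $\Theta,\Theta'$.

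\begin{lemma}\label{l:good}
On an event $\Omega$ with negligible complement, $|\Theta\cap\Theta'|=(f^2+o(1))n$ and the following hold.
\begin{enumerate}
\item[(i)] For every box $D$ and $I\in\{\Theta,\Theta',\Theta^c,\Theta'^c,\Theta\cap\Theta'\}$,
\[
\Big|\sum_{i\in I}\ind(X_i\in D)g(O_i)-|I|\,\E[\ind_Dg]\Big|\prec\sqrt{n\PP(D)}+1 .
\]
Here $g$ ranges over $1$, $Y^3$, $\cG_n$, $Y\cG_n$, and $e^{\mathrm itY}$ with $t\in n^{-1}\mathbb Z$, $|t|\le n^3$.
\item[(ii)] In either tree, for each $k\in\cK$ and each box fixing $k$ coordinates, at least two noise variables in the offer of level $k$ have $|V|\ge(1-\varepsilon)\ell$ in that box.
\end{enumerate}
\end{lemma}

\begin{proof}
The overlap is hypergeometric and concentrates exponentially. There are $\exp\{O(\log^2p)\}$ pairs $(D,g)$. Bernstein's inequality with failure probability $O(\exp(-\log^3p))$ and a union bound give (i).

For (ii), condition on the responses, the subsample, the offer and the columns defining the box. If (i) holds for this box, its standardized responses satisfy \eqref{eq:cramer}, because their empirical characteristic function is uniformly close in modulus to the population one on the required range. By Lemma \ref{l:local}, each of at least $\alpha p/2$ independent columns has $|V|\ge(1-\varepsilon)\ell$ with probability at least $p^{-1+\varepsilon}$. Fewer than two do so with probability at most $\exp(-p^{\varepsilon/2})$. Take a union bound.
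\end{proof}

The \emph{tree without $J$} has the same subsample and offers, except that the noise variable $J$ is deleted from them. Its path agrees with the original path until the latter selects $J$.

On $\Omega$, the following consequences hold for both trees and all their versions without one variable. Only levels in $\cK$ are split. The node at level $k$ has $N_k\asymp n_k$ rows, a noise split halves this number up to a factor $1+o(1)$, and the leaf size lies in $[(1-o(1))m,2m)$ whenever the last split is a noise split. In all cases the leaf size has order $m$. Noise scores are $\prec1$, and winning scores are at least $(1-\varepsilon)\ell$.

At an impure node, Condition \ref{c:signal} designates a relevant variable whose score on $\Omega$ is at least $c\sqrt m$. Given the data and the earlier offers, it is offered with probability at least $\alpha$. If it is offered, some relevant variable wins. Therefore
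\begin{equation}\label{eq:impure}
\PP(\text{the path has an impure node at level }k,\ \Omega\mid\cD)\le\vartheta_k:=\PP(\mathrm{Bin}(k,\alpha)<s).
\end{equation}
For $\alpha<1$ we have $\vartheta_k\le K(k+1)^s2^{-\kappa k}$. For $\alpha=1$ we have $\vartheta_k=0$ when $k\ge s$. Set $\vartheta_k=1$ for $k<0$.

\subsection{Two trees rarely share a noise variable}

Let $J_k$ be the variable selected at level $k$ of the first tree. Let $\chi_k$ be the probability that $J_k$ is a noise variable and is selected at some level $l\le k$ of the second tree.

\begin{lemma}\label{l:collision}
There is $c>0$ such that $\chi_k\le n^{-c}2^{-k}$ for all $k\in\cK$ and large $n$.
\end{lemma}

\begin{proof}
Fix $J$ and $l\le k$. Let $v,v'$ be the response vectors in \eqref{eq:score} at levels $k,l$ of the two trees without $J$. They are independent of column $J$. If $J$ is selected at both levels, these are the actual nodes, and on $\Omega$ the event in \eqref{eq:two} occurs for this column. By Lemma \ref{l:good}(i),
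\[
|\langle v,v'\rangle|\le\|v\ind_{\Theta'}\|_2\,\|v'\ind_\Theta\|_2=f+o(1)\quad\text{on }\Omega.
\]
Summing \eqref{eq:two} over $J$ and $l$ gives $\chi_k\prec p^{-(1-f)/(1+f)+O(\varepsilon)}$. For small $\varepsilon$ this yields $\chi_k\le n^{-(1-f)/2}$, which suffices when $2^k\le n^{(1-f)/4}$.

Now let $2^k>n^{(1-f)/4}$. Let $\Gamma,\Gamma'$ be the sets of variables fixed in the two nodes. If $|\Gamma\setminus\Gamma'|\ge R$, then on $\Omega$ a fraction $O(2^{-R})+o(1)$ of the second node lies in the first box. For large $R$ this gives $|\langle v,v'\rangle|\le\varepsilon$. By \eqref{eq:two}, this case contributes $\prec p^{-1+O(\varepsilon)}$ to $\chi_k$. That suffices for small $\varepsilon$, since $p\ge n$ and $2^{-k}\ge2^{-s}n^{\eta-1}$.

It remains to show that the actual paths satisfy $|\Gamma\setminus\Gamma'|<R$ with negligible probability. In that case $l>k-R$ and $|\Gamma\cup\Gamma'|<k+R$. Condition on the subsamples. Fix the two ordered lists of variables and a sign for each noise split. Since $k\to\infty$ and $k\le L$, the number of choices is at most $p^{k+R}(k+R)^{2k}4^k=p^{k+o(k)}$.

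To a split of a box $D$ on a noise variable $j$, attach the function
\[
e(X,Y)=\frac{\ind_D(X)\,X_j\,(Y-\E[Y|D])}{\sqrt{\PP(D)\operatorname{Var}(Y|D)}} .
\]
Along either list these functions are centered and orthonormal. Let $u,u'$ be their signed sums along the two lists, with $k'=2k-O(1)$ terms in total, and put
\[
U=|\Theta|^{-1/2}\Big(\sum_{i\in\Theta}u(X_i,Y_i)+\sum_{i\in\Theta'}u'(X_i,Y_i)\Big).
\]
If the trees follow these lists and $\Omega$ holds, then $U\ge k'(1-2\varepsilon)\ell$ for some choice of signs. For fixed lists and signs, $U$ is a sum over independent rows of centered terms of size $O(m^{-1/2})$. Its variance is at most $k'(1+f+o(1))$. Bernstein's inequality therefore bounds the probability by
\[
p^{-2k(1-2\varepsilon)^2/(1+f)+o(k)}.
\]
Since $f<1$, the sum over all choices is at most $p^{-ck}$ for small $\varepsilon$. This is negligible.
\end{proof}

\subsection{The mean of one increment}

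Call $\Theta$ the estimation rows for a non-honest tree, and $\Theta^c$ for an honest tree. Let $M_k$ be the empirical law of the estimation rows that lie in the level-$k$ node \emph{and} have $X_{i\cS}=x_\cS$. Set $M_k=P$ if there are none, and keep $M_k$ constant after the leaf. Relevant splits do not change $M_k$. Define
\[
\Delta_k=M_{k+1}-M_k-b_k,
\]
where $b_k=3(\log p)^2N_k^{-2}\nu$ at a noise split of a non-honest tree, and $b_k=0$ otherwise. We regard these as vectors indexed by $\cG_n$, with maximum norm $|\cdot|_\infty$. They are always bounded by a constant, and $|\Delta_k|_\infty\prec n_k^{-1/2}$ on $\Omega$. The same holds for the trees without $J$.

Call level $k$ \emph{unsettled} if $k<R$ or the node at level $k-R$ is impure. Let $\cF_J$ be generated by the subsamples, the offers, and all data except column $J$.

\begin{lemma}\label{l:mean}
Let $k\in\cK$, let $J$ be a noise variable, and put $W=\{J_k=J\}$ and $\pi_J=\PP(W|\cF_J)$. Let $\iota_J$ indicate that level $k$ is unsettled in the tree without $J$. Outside an $\cF_J$-measurable event of negligible probability, a non-honest tree satisfies
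\[
\big|\E[\ind_W\Delta_k|\cF_J]\big|_\infty\le
O(\varepsilon)\frac{\ell^4}{n_k^2}\Big(\pi_J+\frac1p\Big)+\frac{(\log p)^K}{n_k}\iota_J\pi_J+\frac{n^{-1/7}}{p\,n_k^{3/2}} .
\]
For an honest tree the left side is negligible outside such an event.
\end{lemma}

\begin{proof}
Condition on $\cF_J$. Assume that Lemma \ref{l:good}(i) holds for boxes not involving $J$, and that (ii) holds for these boxes with one variable other than $J$. This event is $\cF_J$-measurable and contains $\Omega$. We may assume that the tree without $J$ splits at level $k$ and that $J$ belongs to the original offer there, since otherwise $W$ is empty.

The nodes of that tree, and their winning scores $t_l\ge(1-\varepsilon)\ell$, are now fixed. The signs $\xi_i=x_JX_{iJ}$ are independent and uniform. Let $V_l,Z_l$ be their statistics \eqref{eq:score} at level $l$. The event $W$ says that $Z_k$ beats $t_k$, and that $Z_l$ does not beat $t_l$ at any earlier level where $J$ is offered.

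For an honest tree, $W$ is independent of the signs on the estimation rows. Given its size, the child is a uniform subset of those rows. It is empty with negligible probability, and otherwise its empirical law has mean $M_k$. This proves the last assertion.

For a non-honest tree, fix $g\in\cG_n$ and define $N,A,H$ on the rows that define $M_k$. Since $W$ is invariant under $\xi\mapsto-\xi$, we may replace \eqref{eq:increment} by its even part
\[
D=-AH/(N-A^2).
\]
Outside a symmetric event of negligible probability, $|D|\prec1/n_k$. This proves the bound when $\iota_J=1$.

Suppose from now on that $\iota_J=0$. Then $N=N_k$, and Lemma \ref{l:local} applies with $y_i=(Y_i-\bar Y_k)/\hat\sigma_k$ and $V=V_k$. Outside an event of probability $O(p^{-8})$, we have $|\tilde V|,|H|\le3\ell$, and $|\zeta|$ and the absolute values of the statistics $A,V$ at all levels are at most $\log p$. The increment, its even part and $AH/N$ are bounded, so this exceptional event is absorbed by the last term of the lemma. We disregard it when comparing events.

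\emph{Step 1: an event that depends on the node only through $\tilde V$.}
For $l<k$,
\[
V_l=\rho_l\Big(V+\frac{\bar Y_k-\bar Y_l}{\hat\sigma_k}A\Big)+Q_l,\qquad
\rho_l=\frac{\hat\sigma_k\sqrt{N_k}}{\hat\sigma_l\sqrt{N_l}},
\]
where $Q_l$ depends only on signs outside the level-$k$ node. The correlation of $V_l$ and $V$ is $\rho_l$. For $l<k-R$ it is at most $\varepsilon$. For $k-R\le l<k$ the nodes are pure, so
\[
c\le\rho_l\le2^{-1/2}+o(1),\qquad |\bar Y_k-\bar Y_l|\prec N^{-1/2}.
\]
Let $G_l=\{|V|\wedge|V_l|\ge(1-2\varepsilon)\ell\}$. Since $2/(1+2^{-1/2})=4-2\sqrt2>8/7$, inequality \eqref{eq:two} gives, for small $\varepsilon$,
\begin{equation}\label{eq:G}
\PP(G_l)\le p^{-8/7-c}\quad(l<k),\qquad \PP(G_l)\le p^{-7/4}\quad(l<k-R).
\end{equation}
Let $\tilde W$ be the event that $t_k<|\tilde V|\le3\ell$ and that $|\rho_l\tilde V+Q_l|\le t_l$ for all $l\in[k-R,k)$ at which $J$ is offered. If exactly one of $W,\tilde W$ occurs, then one of the following occurs:
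\begin{itemize}
\item[$E_1$:] $\big||\tilde V|-t_k\big|\le K\ell(1+A^2)/N$.
\item[$E_2$:] $|\tilde V|\ge t_k-1$, and $\tilde V$ is within $(\log p)^KN^{-1/2}$ of $(\pm t_l-Q_l)/\rho_l$ for some $l\in[k-R,k)$.
\item[$E_3$:] $G_l$ holds for some $l<k-R$.
\end{itemize}

\emph{Step 2: the cost of replacing $W$ by $\tilde W$.}
For $E_1$ we may assume $t_k\le3\ell+1$. If $\tilde V\in[t_k+1/\ell,t_k+2/\ell]$, then $J$ wins at level $k$ unless some $G_l$ occurs. Lemma \ref{l:local} and \eqref{eq:G} give $\phi(t_k)\le K\ell(\pi_J+p^{-8/7})$. The eighth moment bound gives
\[
\E\big[(1+|A|)\ind(1+A^2\ge a)\mid\tilde V=b\big]\le K\min(1,a^{-2}).
\]
On $E_1$, $|\tilde V|$ is within $1/\ell$ of $t_k$, where its density is $O(\phi(t_k))$. Integrating the last bound with $a=N\big||b|-t_k\big|/(K\ell)$ yields
\[
\E[(1+|A|)\ind_{E_1}]\le K\phi(t_k)\frac\ell N\le K\frac{\ell^2}N(\pi_J+p^{-8/7}).
\]
Since $|D|\le K\ell|A|/N$, the contribution of $E_1$ to $\E[\ind_W(D-b_kg)]-\E[\ind_{\tilde W}(D-b_kg)]$ is $O(\ell^3N^{-2})(\pi_J+1/p)$.

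For $E_2$, condition on the signs outside the node, and consider one of the points $b^*=(\pm t_l-Q_l)/\rho_l$ with $t_k-2\le|b^*|\le3\ell+1$. By Lemma \ref{l:local}, the density of $\tilde V$ varies by a bounded factor on $[b^*-1/\ell,b^*+1/\ell]$. The shorter interval in $E_2$ thus has probability $\prec N^{-1/2}$ times the probability of this interval. If $\tilde V$ lies in this interval, then $G_l$ holds. Hence $\PP(E_2)\prec N^{-1/2}p^{-8/7-c}$. Also $\PP(E_3)\prec p^{-7/4}$. Since $|D-b_kg|\prec1/N$ and $N\le n\le p$, these two events contribute $o(p^{-1}n^{-1/7}n_k^{-3/2})$. The same bounds show that $\PP(\tilde W)\le2(\pi_J+1/p)$.

\emph{Step 3: the main term.}
Given the outside signs, $\tilde W$ is determined by $\tilde V$. Since $D=-AH/N+O(\ell|A|^3/N^2)$, Lemma \ref{l:local} gives
\[
\E[D\ind_{\tilde W}]=\frac{\overline{y^3}\;\overline{yg}}{3N^2}\,\E[\tilde V^4\ind_{\tilde W}]+O\Big(\frac{\ell^3}{N^2}\Big)\PP(\tilde W).
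\]
On $\tilde W$ we have $(1-\varepsilon)\ell\le|\tilde V|\le3\ell$, and $\PP(|\tilde V|>(1+\varepsilon)\ell)=o(1/p)$ by \eqref{eq:one}. Therefore
\[
\E[\tilde V^4\ind_{\tilde W}]=\ell^4(1+O(\varepsilon))\PP(\tilde W)+o(\ell^4/p).
\]
By Lemma \ref{l:good}(i), $\overline{y^3}\;\overline{yg}\to\gamma\operatorname{Cov}_P(Y,g)/\sigma=9\nu g/4$, uniformly in $g$ and the node. As $\ell^4=4(\log p)^2$, we obtain
\[
\big|\E[(D-b_kg)\ind_{\tilde W}]\big|\le O(\varepsilon)\ell^4N^{-2}(\pi_J+1/p).
\]
Together with Step 2 and $\ell\to\infty$, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:weights}}

\begin{proof}
Let $|\cdot|$ be the $\ell_d$ norm on $\mathbb R^{\cG_n}$ with $d=2+\lceil\log|\cG_n|\rceil$, so that $|a|_\infty\le|a|\le e|a|_\infty$. Let $|\cdot|_*$ be the dual norm and $\Psi=\frac12\nabla|\cdot|^2$. We use the standard facts (see D\"umbgen et al., 2010)
\[
\langle a,\Psi(a)\rangle=|a|^2,\qquad|\Psi(a)|_*=|a|,\qquad|\Psi(a)-\Psi(a')|_*\le(d-1)|a-a'|,
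\]
and $\E|\sum a_b|^2\le(d-1)\sum\E|a_b|^2$ for independent centered vectors $a_b$.

\emph{Step 1: one level of the infinite forest.}
Put $\bar\Delta_k=\E[\Delta_k|\cD]$. Define $\bar\Delta_k^{-J}$ in the same way from the tree without $J$; it is $\cF_J$-measurable. With sums over noise variables,
\begin{align}
\E|\bar\Delta_k|^2={}&\sum_J\E\big[\ind(J_k=J)\langle\Delta_k,\Psi(\bar\Delta_k^{-J})\rangle\big]\notag\\
&+\sum_J\E\big[\ind(J_k=J)\langle\Delta_k,\Psi(\bar\Delta_k)-\Psi(\bar\Delta_k^{-J})\rangle\big].\label{eq:split}
\end{align}
Represent $\bar\Delta_k-\bar\Delta_k^{-J}$ as a conditional expectation over the second tree. Deleting $J$ changes its increment only if it selects $J$ at a level $l\le k$. It selects at most $k+1$ such variables. Up to negligible terms, it follows that
\begin{align*}
\sum_J\E\big[\ind(J_k=J)(|\Delta_k|+n_k^{-1/2})|\bar\Delta_k-\bar\Delta_k^{-J}|\big]&\prec\chi_k/n_k,\\
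\frac1p\sum_J\E|\bar\Delta_k-\bar\Delta_k^{-J}|&\prec\frac1{p\sqrt{n_k}} .
\end{align*}
Both right sides are at most $n^{-1-c}$, by Lemma \ref{l:collision} and Condition \ref{c:tuning}. In particular, the second sum in \eqref{eq:split} is at most $n^{-1-c}$.

In the first sum, condition on $\cF_J$ and apply Lemma \ref{l:mean}. Inside the expectation, $\pi_J$ can be replaced by $\ind(J_k=J)$. The last two bounds then allow us to replace $|\bar\Delta_k^{-J}|$ by $|\bar\Delta_k|$ at a cost of $n^{-1-c}$. On $\{J_k=J\}$, the indicator $\iota_J$ refers to the actual path, and we bound it conditionally on $\cD$ by \eqref{eq:impure}. This gives
\[
\E|\bar\Delta_k|^2\le\Big(O(\varepsilon)\frac{\ell^4}{n_k^2}+(\log p)^K\frac{\vartheta_{k-R}}{n_k}+K\frac{n^{-1/7}}{n_k^{3/2}}\Big)\E|\bar\Delta_k|+n^{-1-c}.
\]
Thus $(\E|\bar\Delta_k|^2)^{1/2}$ is at most the expression in parentheses plus $n^{-(1+c)/2}$.

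We now sum over $k\in\cK$. The first terms sum to $O(\varepsilon)\lambda_n$. The second terms sum to $\prec1/n+\omega_n/m$. The third terms sum to $O(n^{-1/7}m^{-3/2})$, which is $o(r_n)$ because
\[
n^{-1/8}m^{-3/2}=(n^{-1/2})^{1/4}(m^{-2})^{3/4}\le n^{-1/2}+m^{-2}.
\]
As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:sum}
\sum_{k\in\cK}\E|\bar\Delta_k|=o(r_n).
\end{equation}
For an honest forest the first sum in \eqref{eq:split} is negligible, so \eqref{eq:sum} holds with $o(n^{-1/2})$.

\emph{Step 2: the finite forest.}
On $\Omega$, a tree with a pure leaf has weighted distribution
\[
M_0+\sum_{k\in\cK}\Delta_k+\sum_{k\in\cK}b_k .
\]
Its depth is $\log_2(n/m)+O(1)$. By \eqref{eq:impure}, this representation fails with probability $O(\omega_n)$ plus a negligible term, and the discrepancy is bounded. By exchangeability of the subsample, $\E[M_0|\cD]=P^{\mathrm{or}}$ up to an error of negligible expectation.

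Given $\cD$, the trees are independent, and $\E|M_0-P+\sum_k\Delta_k|^2\prec1/m$. The forest average of this vector therefore differs from its conditional mean by $\prec1/(mB)$ in mean square, which is $o(1/n)$.

It remains to sum the $b_k$. For each fixed $j$, the last $j$ splits are noise splits with probability tending to one, by \eqref{eq:impure} and $m=o(n)$. On that event and $\Omega$,
\[
\sum_{k:\,J_k\notin\cS}N_k^{-2}=N_{\rm leaf}^{-2}\Big(\frac13+O(4^{-j})+o(1)\Big),\qquad(1-o(1))m\le N_{\rm leaf}<2m .
\]
Both the sum and $N_{\rm leaf}^{-2}$ are $O(m^{-2})$ throughout $\Omega$. Letting $j\to\infty$ shows that the forest average of $\sum_kb_k$ is $\hat\lambda\nu+o_p(\lambda_n)$. It also gives the bounds on $\hat\lambda$.

This proves both expansions on $\cG_n$. Between consecutive grid points, $P^{\mathrm{or}}$ has mass $O_p(\log n/n)$ uniformly, and $|\nu|$ has mass $O(1/n)$. Monotonicity of the subdistribution functions of $\hat P$ extends the expansions to $\cG$.
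\end{proof}

\subsection{Proof of Proposition \ref{p:tree}}

\begin{proof}
Flipping a noise column preserves the law of the data and all scores. We may therefore draw the noise coordinates of $x$ uniformly at random. Consider the first node on the path with fewer than $8m$ rows. With probability tending to one it is pure, it is split with score at least $\ell/2$, and all its leaves are at most three levels below it. The means of its two children then differ by at least $c\ell/\sqrt m$. Each of these means is a convex combination of leaf means, so some leaf mean differs from $\mu$ by at least $c\ell/(2\sqrt m)$. Given the tree and this node, $x$ enters that leaf with probability at least $1/8$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Let $\hat F$ be the product-limit estimator of $F$ computed from $\hat P$. A weighted observation from a cell other than $x_\cS$ may be tied with another; as usual, tied observations are grouped and failures precede censorings. Then $\hat P(Y>q)=(1-\hat F(q))\hat G(q|x)$, and hence
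\[
S_n(q;x)=\hat G(q|x)\{\hat F(q)-\tau\}.
\]
By Theorem \ref{t:weights}, with probability tending to one $\hat G(t_0|x)>0$ and $\hat q_\tau$ is the $\tau$-quantile of $\hat F$.

We use two results from van der Vaart and Wellner (1996, Section 3.9). First, the map from the two subdistribution functions on $[0,t_0]$ to the product-limit distribution function is Hadamard differentiable at $P$ in the supremum norm. Its derivative in the direction of a signed measure $Q$ of total mass zero is $(1-F(t))\dot\Lambda_Q(t)$, where
\[
\dot\Lambda_Q(t)=\int_0^t\frac{Q(Y\in du,\delta=1)-Q(Y\ge u)h(u)\,du}{P(Y\ge u)} .
\]
Second, the quantile map is Hadamard differentiable tangentially to continuous functions, on compact ranges of levels where the density is continuous and positive. The composite derivative is $-\dot\Lambda_Q(q_\tau)/h(q_\tau)$, a continuous linear function of $Q$ for $\|\cdot\|$.

By Theorem \ref{t:weights} and Donsker's theorem, $r_n^{-1}(\hat P-P)$ is asymptotically tight, and its weak limit points have continuous paths. Apply the functional delta method along subsequences to $\hat P$ and $P^{\mathrm{or}}$, and subtract. This gives
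\[
\hat q_\tau-\hat q^{\,\mathrm{or}}_\tau=-\hat\lambda\,\dot\Lambda_\nu(q_\tau)/h(q_\tau)+o_p(r_n).
\]
Since $d\nu/dP=4\gamma(Y-\mu)/(9\sigma)$,
\[
\dot\Lambda_\nu(t)=\frac{4\gamma}{9\sigma}\int_0^t\big(u-\E_P[Y|Y\ge u]\big)h(u)\,du,
\]
which proves \eqref{eq:main}.

The oracle uses $(\pi+o_p(1))n$ independent observations from $P$, so it satisfies \eqref{eq:clt} by the same delta method. In case (a), $\sqrt n\lambda_n\to0$ and the claim follows. The argument with the honest expansion and rate $n^{-1/2}$ gives (c).

For (b), the integral in $\beta(\tau)$ is strictly positive. If $m/(n^{1/4}\log p)$ does not tend to infinity, then $r_n\asymp\lambda_n$ along a subsequence. Along it, with probability tending to one,
\[
\operatorname{sign}(\gamma)(\hat q_\tau-\hat q_\tau^{\,\mathrm{or}})\ge|\beta(\tau)|\lambda_n/5\ge cn^{-1/2}.
\]
The two estimators therefore cannot have the same normal limit. If $\sqrt n\lambda_n\to\infty$, the term $\hat\lambda\beta(\tau)$ dominates $\hat q_\tau-q_\tau$.
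\end{proof}

\subsection{Proof of Corollary \ref{c:ci}}

\begin{proof}
Let $a_J$ be the fraction of paths that use variable $J$. For $J\in\cS$, \eqref{eq:impure} gives $a_J\to1$ in probability. By Lemma \ref{l:collision},
\[
\E\sum_{J\notin\cS}a_J^2\le2\sum_{k\in\cK}\chi_k+\frac LB+o(1)\to0 .
\]
Hence $\hat\cS=\cS$ with probability tending to one. Theorem \ref{t:weights} then gives
\[
n\hat e^2\ \overset{p}{\to}\ \frac{(1-\tau)^2}{\pi}\int_0^{q_\tau}\frac{h(t)\,dt}{P(Y\ge t)},
\]
which is the asymptotic variance of the oracle estimate of $F(q_\tau)$. With probability tending to one, the interval covers $q_\tau$ exactly when $\hat F(q_\tau)\ge\tau-z\hat e$ and $\hat F(q_\tau-)<\tau+z\hat e$. By the preceding proof, in cases (a) and (c) both $\hat F(q_\tau)$ and $\hat F(q_\tau-)$ equal the oracle estimate up to $o_p(n^{-1/2})$. In the remaining case both equal $\tau+(1-\tau)\hat\lambda\dot\Lambda_\nu(q_\tau)+o_p(\lambda_n)$, and $\hat e=o_p(\lambda_n)$. The two coverage statements follow.
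\end{proof}

\end{document}
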